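# Nearly optimal approximation of common solutions of monotone equilibrium problems in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many evaluations are needed to approximate a common solution of $m\ge2$ monotone Lipschitz-type equilibrium problems in an infinite-dimensional Hilbert space. Suppose that a common solution lies within a known distance $R$ of the starting point, that all $m$ extragradient residuals must be at most $\varepsilon$, and that $\rho=R/\varepsilon$ exceeds an absolute constant. Then the worst-case number of evaluations is of order $m\rho+\sqrt m\,\rho^2$ for deterministic methods and $m\rho^{2/3}+\sqrt m\,\rho^2$ for randomized methods, up to logarithmic factors. The usual extragradient analysis gives $m\rho^2$. The same bounds hold for common fixed points of $m$ nonexpansive mappings. For an infinite family of such equilibrium problems we obtain a sequence which converges strongly to the nearest common solution, and each of its terms is computed at nearly optimal cost.

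**Keywords:** Equilibrium problem, Extragradient method, Common solution, Nonexpansive mapping, Oracle complexity.

**2020 Mathematics subject classification:** 47H05, 47H09, 90C33, 90C60.

## 1. Preliminaries

Let $E$ be a real Hilbert space. The metric projection onto a nonempty closed convex set $Z$ is denoted by $P_Z$, and $v^+=\max\{v,0\}$ for $v\in\mathbb R$. The letters $c$ and $C$ stand for positive absolute constants, which may change from line to line. A mapping is nonexpansive if it is $1$-Lipschitz. The following extension theorem will be used in Section 4.

**Proposition 1.1.** [8] *Every nonexpansive mapping from a subset of $\mathbb R^d$ into $\mathbb R^d$ has a nonexpansive extension to $\mathbb R^d$.*

Let $K\subset E$ be nonempty, closed and convex, and let $f:E\times K\to\mathbb R$. The solution set of the equilibrium problem for $f$ is
$$S(f;K)=\{x^*\in K: f(x^*,y)\ge0\ \text{ for all }y\in K\}.$$
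All bifunctions in this paper satisfy the following conditions.

$B_1$: $f$ is monotone, that is, $f(x,y)+f(y,x)\le0$ for $x,y\in K$.

$B_2$: $f(x,y)+f(y,z)\ge f(x,z)-\frac14\|x-y\|^2-\frac14\|y-z\|^2$ for $x\in E$ and $y,z\in K$.

$B_3$: $f(x,\cdot)$ is convex and lower semicontinuous on $K$ for every $x\in E$.

Condition $B_2$ is the Lipschitz-type condition of Mastroeni [11]. Arbitrary constants $c_1,c_2>0$ are reduced to $\frac14$ on multiplying $f$ by the step size $1/(4\max\{c_1,c_2\})$. Conditions $B_1$ and $B_2$ give $f(x,x)=0$ on $K$.

The extragradient step [9, 13] at $x\in E$ is
$$y=\operatorname*{argmin}_{w\in K}\Big\{f(x,w)+\tfrac12\|w-x\|^2\Big\},\qquad \tilde x=\operatorname*{argmin}_{w\in K}\Big\{f(y,w)+\tfrac12\|w-x\|^2\Big\}.\tag{1.1}$$
We put $a(x)=x-\tilde x$ and call $r(x)=\|x-y\|$ the *residual*. It vanishes exactly on $S(f;K)$. For a family $f_1,\dots,f_m$ we write $a_i$ and $r_i$. A point $x$ is a *common $\varepsilon$-solution* if $r_i(x)\le\varepsilon$ for every $i$.

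If $T:E\to E$ is nonexpansive and $K=E$, then
$$f(x,y)=\tfrac14\langle x-Tx,y-x\rangle\tag{1.2}$$
satisfies $B_1$–$B_3$, and $r(x)=\frac14\|x-Tx\|$. Common fixed point problems are therefore a special case.

A *method* knows $K$, $m$, a point $u$ and numbers $R\ge\varepsilon>0$. It is promised that there is a point
$$x^*\in\bigcap_{i=1}^mS(f_i;K)\qquad\text{with}\qquad\|x^*-u\|\le R.\tag{1.3}$$
In one *evaluation* it chooses $i$ and $x\in E$ and receives the function $f_i(x,\cdot)$. Only evaluations are counted. Our algorithms use each evaluation for one of the two minimizations in (1.1).

Let $N_{\rm det}$ be the least number of evaluations with which deterministic methods can find a common $\varepsilon$-solution for every $K$ and every such family. Define $N_{\rm ran}$ in the same way for randomized methods which succeed with probability at least $2/3$. By scaling, these numbers depend on $R$ and $\varepsilon$ only through
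$$\rho=R/\varepsilon.$$

Hieu [6] applied the extragradient method to finite families of pseudo-monotone problems in Hilbert spaces. Jahed, Vaezi and Piri [7] treated infinite families in uniformly convex and uniformly smooth Banach spaces. They proved convergence theorems, without rates, under an asymptotic condition which links the members of the family [7, (2.1)]. In a Hilbert space their basic estimate [7, Lemma 2.3] gives $N_{\rm det}\le Cm\rho^2$: one checks all residuals and takes a step for a problem whose residual exceeds $\varepsilon$. We know of no better published bound for this class.

Several neighbouring questions are well understood. For one nonexpansive mapping the optimal number of evaluations is of order $\rho$, and Halpern's iteration attains it [10, 12]. For the maximum of $m$ Lipschitz convex functions, Carmon, Jambulapati, Jin and Sidford [4] and Asi et al. [1] showed that the randomized complexity is $m\varepsilon^{-2/3}+\varepsilon^{-2}$ up to logarithms, in normalized units. This is the closest earlier work. Its algorithms need convex functions whose values can be observed, whereas the residuals $r_i$ need not be convex. Finite sums of monotone operators are studied in [3, 15], but a zero of the sum need not be a zero of each term.

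Our main result is the following.

**Theorem 1.2.** *There is an absolute constant $\rho_0$ with the following property. Let $E$ be an infinite-dimensional Hilbert space, $m\ge2$ and $\rho\ge\rho_0$. For families satisfying $B_1$–$B_3$ and (1.3),*
$$c\Big(m\rho+\frac{\sqrt m\,\rho^2}{\log^3\rho}\Big)\le N_{\rm det}\le C\log^{3/2}(2m)\,\big(m\rho+\sqrt m\,\rho^2\big),$$
$$c\Big(m\rho^{2/3}+\frac{\sqrt m\,\rho^2}{\log^3\rho}\Big)\le N_{\rm ran}\le C\log^{5/2}(2m)\,\big(m\rho^{2/3}+\sqrt m\,\rho^2\big).$$
*The upper bounds hold in every Hilbert space and for all $\rho\ge1$. The lower bounds hold already for bifunctions of the form (1.2).*

Our setting is narrower than that of [7], since the space is Hilbert and the bifunctions are monotone. In this setting the results add three things.

a) The factor $m$ in front of $\rho^2$ can be replaced by $\sqrt m$, up to logarithms, by a deterministic method.

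b) The term $\sqrt m\,\rho^2$ is necessary, up to logarithms, even for randomized methods. In particular, the speed of Halpern's iteration is lost as soon as there are two problems, and randomization gains at most logarithmic factors when $m\le\rho^2$.

c) For an infinite family, given a bound on the distance to the common solutions, we obtain strong convergence without condition (2.1) of [7], at nearly optimal cost for every stage.

Sections 2 and 3 contain the deterministic and the randomized method. The lower bounds are proved in Section 4, and infinite families are treated in Section 5.

## 2. Deterministic extragradient method

In this section and the next, $m\ge2$ and $x^*$ is a fixed point satisfying (1.3).

The method visits the problems cyclically, moves a centre $z$, and returns an average of centres. Averaging meets two obstacles. An average of points with small residual may have a large residual, and different problems are visited at different centres. We deal with the first by giving each problem its own correction of the centre. We deal with the second by a shared correction which forces the $m$ averages to be close.

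Fix an integer $h\ge1$. Let $\mathcal D$ be the family of dyadic intervals of integers in $[0,2^h)$ with lengths $1,2,\dots,2^{h-1}$. Each integer $t\in[0,2^h)$ lies in exactly $h$ of them. Put $\chi(t)=(\mathbf 1_I(t))_{I\in\mathcal D}$. Let $\mathcal J$ consist of two disjoint copies of $\mathcal D$, called the *time part* and the *index part*.

The state consists of:

- the centre $z\in E$;
- vectors $A_{i,I}\in E$ for $1\le i\le m$ and $I\in\mathcal D$;
- vectors $W_j\in E$ for $j\in\mathcal J$, written $W_I$ in the time part and $W_I'$ in the index part;
- a *profile* $X\in[0,1]^{\mathcal J}$ whose Euclidean norm satisfies $|X|^2\le2h$.

We put $\|W\|^2=\sum_{j\in\mathcal J}\|W_j\|^2$ and use five operations.

*Move by $d$.* Replace $z$ by $z+d$ and each $W_j$ by $W_j+X_jd$.

*Switch to $\widetilde X$.* Move by
$$d=\frac{\sum_j(\widetilde X_j-X_j)W_j}{4h-X\cdot\widetilde X},\tag{2.1}$$
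and then replace $X$ by $\widetilde X$. The denominator lies in $[2h,4h]$.

*Test problem $i$ in round $t$.* Compute
$$s=\frac1{16h}\sum_{I\ni t}A_{i,I},\qquad a=a_i(z-s),\qquad r=r_i(z-s),\qquad v=2\langle a,s\rangle+\tfrac12r^2.\tag{2.2}$$
This takes two evaluations. We call $v$ the *score*.

*Cut.* Immediately after a test with $v>0$, move by $-a$.

*Record a test with weight $\theta\in(0,1]$.* Add $\theta a$ to $A_{i,I}$ for every $I\ni t$.

A *run* starts with $X$, $W$ and all $A_{i,I}$ equal to zero. It has rounds $t=0,\dots,n-1$, where $n\le2^h$. Round $t$ is *opened* by a switch which sets the time part of the profile to $\chi(t)$ and keeps the index part. The time part does not change again in that round. The centre after the opening switch is $z_t$, and all tests of the round are made with this centre. The run is *closed* by a switch to the zero profile, after which the centre is $z_n$. Since $W=0$ at the start, $z_0$ is the initial centre.

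**Algorithm 2.1.**

**Initialize:** Take $\eta>0$ and positive integers $q,h$ with $2^h\ge m$. Put $z=u$, $\xi^0=\xi^m=0$, and $\xi^l=\chi(l-1)$ for $1\le l<m$.

**Step 1:** Start a run from the current centre, with $t=0$, $i=1$ and $\tau=0$.

**Step 2:** Open round $t$ and test problem $i$. If $v>\eta^2$, cut and go to Step 4.

**Step 3:** Put
$$g=\sum_{I\in\mathcal D}(\xi^i_I-\xi^{i-1}_I)W'_I,\qquad\theta=\min\Big\{1-\tau,\frac{4h\eta}{\|g\|}\Big\},$$
with $\theta=1-\tau$ if $g=0$. Record the test with weight $\theta$ and increase $\tau$ by $\theta$. Switch the index part of the profile to $(1-\tau)\xi^{i-1}+\tau\xi^i$. If now $\tau=1$, one *visit* is complete: replace $i$ by its cyclic successor and put $\tau=0$.

**Step 4:** If fewer than $mq$ visits of this run are complete and $t+1<2^h$, increase $t$ by one and go to Step 2. Otherwise close the run.

**Step 5:** If $mq$ visits were completed, let $\hat x=q^{-1}\sum\theta_tz_t$, where the sum is over the records of problem $1$ in this run, and stop if $r_i(\hat x)\le\varepsilon$ for all $i$. In every other case go to Step 1.

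The analysis rests on five lemmas. The first four also apply to the method of Section 3.

**Lemma 2.2.** *Let $f$ satisfy $B_1$–$B_3$. Let $y,a,r$ and $y',a',r'$ be given by (1.1) at $x$ and $x'$, respectively. Then*
$$f(y,w)\ge\langle a,w-x\rangle+\tfrac12\|a\|^2+\tfrac14r^2\qquad(w\in K),\tag{2.3}$$
$$\|a\|\le2r,\qquad 2\langle a,x-p\rangle\ge\|a\|^2+\tfrac12r^2\qquad(p\in S(f;K)),\tag{2.4}$$
$$r'^2\le8\langle a-a',x-x'\rangle+50r^2.\tag{2.5}$$

*Proof.* The optimality conditions in (1.1) say that, for $w\in K$,
$$f(x,w)-f(x,y)\ge\langle x-y,w-y\rangle,\qquad f(y,w)-f(y,\tilde x)\ge\langle a,w-\tilde x\rangle.$$
By $B_2$ and the first condition,
$$f(y,\tilde x)\ge\langle x-y,\tilde x-y\rangle-\tfrac14r^2-\tfrac14\|\tilde x-y\|^2=\tfrac14r^2+\tfrac14\|\tilde x-y\|^2-\tfrac12\|a\|^2.$$
Inserting this in the second condition gives (2.3). Taking $w=y$ and $w=p$ gives (2.4), because $f(y,y)=0$ and $f(y,p)\le0$.

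Now add (2.3) at $x$ with $w=y'$ and (2.3) at $x'$ with $w=y$. By $B_1$,
$$\begin{aligned}\langle a-a',x-x'\rangle&\ge\big(\tfrac14r'^2-\|a\|r'+\tfrac12\|a\|^2\big)+\big(\tfrac12\|a'\|^2-\|a'\|r+\tfrac14r^2\big)\\&\ge\tfrac18r'^2-\tfrac32\|a\|^2-\tfrac14r^2.\end{aligned}$$
Since $\|a\|\le2r$, this gives (2.5). □

The next lemma is a version of the transportation formula for monotone operators [2].

**Lemma 2.3.** *Let $f$ satisfy $B_1$–$B_3$. Take finitely many $z_k,s_k\in E$ with $\|s_k\|\le\sigma$, and weights $\lambda_k\ge0$ with sum $1$. Put $x_k=z_k-s_k$. Then for every $x\in E$,*
$$r(x)^2\le16\sum_k\lambda_k\langle a(x_k),z_k-x\rangle+C\Big(\sum_k\lambda_kr(x_k)^2+\sigma^2+\Big\|x-\sum_k\lambda_kz_k\Big\|^2\Big).$$

*Proof.* Let $\bar x=\sum_k\lambda_kx_k$. Averaging (2.5) over the pairs $(x_k,x)$ gives
$$r(x)^2\le8\sum_k\lambda_k\langle a(x_k),x_k-x\rangle+8\langle a(x),x-\bar x\rangle+50\sum_k\lambda_kr(x_k)^2.$$
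By (2.4), the middle term is at most $\frac12r(x)^2+128\|x-\bar x\|^2$. It remains to use $|\langle a(x_k),s_k\rangle|\le r(x_k)^2+\sigma^2$ and $\|\bar x-\sum_k\lambda_kz_k\|\le\sigma$. □

Define the *progress* of a run by
$$\Delta=\|z_0-x^*\|^2-\|z_n-x^*\|^2.$$
In the statements below, $W$ denotes its value after the run has been closed.

**Lemma 2.4.** *Every run satisfies*
$$\|W\|^2+2h\Big(\sum_{\rm cuts}v+\sum_{\rm switches}\|d\|^2\Big)\le4h\Delta.$$

*Proof.* For a state of the run put $e=z-x^*$, $p=\sum_jX_jW_j$ and
$$\Phi=(4h-|X|^2)\|e\|^2+\sum_j\|W_j-X_je\|^2=4h\|e\|^2-2\langle p,e\rangle+\|W\|^2.$$
A move leaves each $W_j-X_je$ unchanged. For a test, (2.4) at the point $z-s$ gives $2\langle a,e\rangle\ge\|a\|^2+v$, that is, $\|e-a\|^2\le\|e\|^2-v$. So a cut decreases $\Phi$ by at least $2hv$.

In a switch, $e$ becomes $e+d$ and $\|W\|^2$ increases by $2\langle p,d\rangle+|X|^2\|d\|^2$. By (2.1), $p$ becomes
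$$\sum_j\widetilde X_j(W_j+X_jd)=p+4hd.$$
Substituting in the second expression for $\Phi$, we find that $\Phi$ decreases by exactly $(4h-|X|^2)\|d\|^2$, which is at least $2h\|d\|^2$.

Finally, $\Phi$ starts at $4h\|z_0-x^*\|^2$ and ends at $4h\|z_n-x^*\|^2+\|W\|^2$. □

The following lemma uses the dyadic decomposition familiar from the Rademacher–Menshov inequality.

**Lemma 2.5.** *In every run the following statements hold.*

(i) *$\|z_t-z_0\|\le\sqrt h\,\|W\|$ for $t<n$. For pairwise disjoint intervals $[t_k,t_k')$ with $0\le t_k<t'_k<n$,*
$$\sum_k\|z_{t'_k}-z_{t_k}\|^2\le2h\|W\|^2.$$

(ii) *Fix $i$, let $\sum^{(i)}$ denote summation over the records of problem $i$, and put $V_i=\sum^{(i)}\theta v^+$. Every test of problem $i$ has $\|s\|^2\le V_i/16$. For every $x$ in the convex hull of $z_0,\dots,z_{n-1}$,*
$$\sum\nolimits^{(i)}\theta r^2\le4V_i,\qquad\sum\nolimits^{(i)}\theta\langle a,z_t-x\rangle\le10h\sqrt{V_i}\,\|W\|.$$

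*Proof.* All moves between $z_t$ and $z_{t+1}$ are made with time part $\chi(t)$. Hence
$$W_I=\sum_{t\in I,\ t<n}(z_{t+1}-z_t).$$
Call $I\in\mathcal D$ *right* if it is the right half of a dyadic interval, and let $I^-$ be the corresponding left half. The intervals $I^-$, for right $I\ni t$, partition $[0,t)$. Thus
$$z_t-z_0=\sum_{I\ni t,\ I\text{ right}}W_{I^-},\tag{2.6}$$
which gives the first bound in (i). Each $[t_k,t'_k)$ is a disjoint union of at most $2h$ members of $\mathcal D$, and different $k$ use different members. The Cauchy–Schwarz inequality gives the second bound.

For (ii), let $Q=(16h)^{-1}\sum_I\|A_{i,I}\|^2$. A record changes $Q$ by
$$2\theta\langle a,s\rangle+\tfrac1{16}\theta^2\|a\|^2\le\theta\big(v-\tfrac14r^2\big).$$
Therefore $0\le Q\le V_i$ at all times, and $\sum^{(i)}\theta r^2\le4V_i$. Also $\|s\|^2\le Q/16$ by (2.2).

Using (2.6) and the final values of $A_{i,I}$, we have
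$$\sum\nolimits^{(i)}\theta\langle a,z_t-z_0\rangle=\sum_{I\text{ right}}\langle A_{i,I},W_{I^-}\rangle\le4\sqrt{hV_i}\,\|W\|.$$
The vector $\sum^{(i)}\theta a$ is the sum of $A_{i,I}$ over the two halves of $[0,2^h)$, so its norm is at most $4\sqrt{2hV_i}$. Since $\|x-z_0\|\le\sqrt h\,\|W\|$, the last assertion follows. □

**Lemma 2.6.** *There is an absolute constant $C_0$ such that every run of Algorithm 2.1 which completes $mq$ visits satisfies*
$$r_i(\hat x)^2\le C_0\Big(q\eta^2+\frac{h^3\Delta}{q^2}\Big)\qquad(1\le i\le m).$$

*Proof.* Let $d_t$ be the displacement in the switch of Step 3 in round $t$. Its numerator in (2.1) is $\theta g$, so $\|d_t\|\le2\eta$. Put
$$Y_i=\sum\nolimits^{(i)}\theta_t(z_t+d_t).$$
For $j$ in the index part, consider $W_j-X_jz$. It starts at zero and is unchanged by moves. It changes only when $X_j$ is replaced in Step 3, and then by $-\theta_t(\xi_j^i-\xi_j^{i-1})(z_t+d_t)$. At the end $X=0$. Hence
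$$W'_I=-\sum_{i=1}^m(\xi_I^i-\xi_I^{i-1})Y_i=\sum_{1\le l<m,\ l-1\in I}(Y_{l+1}-Y_l).$$
The interval $[0,i-1)$ is a disjoint union of at most $h$ members of $\mathcal D$. It follows that $\|Y_i-Y_1\|\le\sqrt h\,\|W\|$.

The records of each problem have total weight $q$. Therefore $V_i\le q\eta^2$ and
$$\Big\|\hat x-\frac1q\sum\nolimits^{(i)}\theta_tz_t\Big\|\le4\eta+\frac{\sqrt h\,\|W\|}q.$$
Apply Lemma 2.3 to the records of problem $i$, with weights $\theta_t/q$. By Lemma 2.5,
$$r_i(\hat x)^2\le C\Big(\sqrt q\,\eta\,\frac{h\|W\|}q+q\eta^2+\frac{h\|W\|^2}{q^2}\Big)\le C\Big(q\eta^2+\frac{h^2\|W\|^2}{q^2}\Big).$$
Lemma 2.4 gives $\|W\|^2\le4h\Delta$, which completes the proof. □

**Theorem 2.7.** *Let $f_1,\dots,f_m$, $m\ge2$, satisfy $B_1$–$B_3$ and (1.3) in a Hilbert space, and let $\rho\ge1$. Let $h$ be the least positive integer with $2^h\ge18(mh)^{3/2}$, and put*
$$q=\big\lceil h^{3/2}\min\{\sqrt m,\rho\}\big\rceil,\qquad\eta^2=\frac{\varepsilon^2}{2C_0q}.$$
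*Then Algorithm 2.1 stops at a common $\varepsilon$-solution after at most $C\log^{3/2}(2m)(m\rho+\sqrt m\,\rho^2)$ evaluations.*

*Proof.* A round which does not complete a visit contains either a cut with $v>\eta^2$, or a switch with $\theta\|g\|=4h\eta$ and hence $\|d\|\ge\eta$. By Lemma 2.4, a run has at most $2\Delta/\eta^2$ such rounds.

Put $\Delta_0=\eta^2q^3/h^3$. Since $q\le2h^{3/2}\sqrt m$,
$$mq+2\Delta_0/\eta^2\le18(mh)^{3/2}\le2^h.$$
So a run with $\Delta\le\Delta_0$ completes $mq$ visits. By Lemma 2.6, the algorithm stops after such a run.

The progresses of successive runs are nonnegative and have sum at most $R^2$. There are therefore at most $1+R^2/\Delta_0$ runs. Each round uses two evaluations and Step 5 uses at most $m$. The total is at most
$$3mq\Big(1+\frac{R^2}{\Delta_0}\Big)+\frac{4R^2}{\eta^2}\le C\Big(mq+\frac{mh^3\rho^2}q+q\rho^2\Big)\le Ch^{3/2}\big(m\rho+\sqrt m\,\rho^2\big).$$
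Finally, $h\le C\log(2m)$. □

## 3. Randomized extragradient method

We now reduce the term $m\rho$ to $m\rho^{2/3}$. All problems are occasionally tested at the same centre. Reweighting in the manner of Clarkson [5] ensures that each problem has a large score on only a few of these occasions. The method makes one run, and the index part of the profile remains zero.

**Algorithm 3.1.**

**Initialize:** Put $k=\lceil\log_2m\rceil+47$ and take an integer $q\ge k$. Put
$$n=8mq,\qquad h=\lceil\log_2n\rceil,\qquad v_0=R^2/m,\qquad\delta^2=8kh^2R^2/q,$$
and $\omega_1=\dots=\omega_m=1$. Start a run from $u$ with $t=0$.

**Step 1:** Open round $t$. With probability $1/m$ go to Step 3.

**Step 2:** Draw $i$ with probability proportional to $\omega_i$ and test it. Cut if $v>0$. Go to Step 4.

**Step 3:** Make a *sweep*: test every problem $i$, and multiply $\omega_i$ by $1+\min\{1,v_i^+/v_0\}$, where $v_i$ is its score. Call the sweep *calm* if there were at least $k$ earlier sweeps and the centres of the last $k$ of them lie within distance $\delta$ of $z_t$. If the sweep is calm, record with weight $1$ each test whose score is at most $v_0$.

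**Step 4:** If $t+1<n$, increase $t$ by one and go to Step 1. Otherwise close the run. Return the average $\hat x$ of the centres of the calm sweeps, or $u$ if there are none.

**Lemma 3.2.** *Let $L=\max\{h,k\}$. There is an absolute constant $C_1\ge1$ such that, with probability at least $3/4$, Algorithm 3.1 makes at most $40mq$ evaluations and*
$$r_i(\hat x)^2\le C_1R^2\Big(\frac{L^{5/2}}{\sqrt m\,q}+\frac km+\frac{L^5}{q^3}\Big)\qquad(1\le i\le m).\tag{3.1}$$

*Proof.* Let $\mu_t$ be the mean of the positive parts of the $m$ possible scores in round $t$, weighted by the current $\omega_i$. It is determined before the random choices of that round. By Lemma 2.4,
$$\Big(1-\frac1m\Big)\mathbb E\sum_t\mu_t=\mathbb E\sum_{\rm cuts}v\le2R^2.$$
Hence $\mathbb E\sum_{\rm sweeps}\mu_t\le4v_0$, and this sum is at most $32v_0$ with probability at least $7/8$. The number of sweeps is binomial with mean $8q$. By Chebyshev's inequality it lies in $[4q,12q]$ with probability at least $7/8$. Assume that both events occur. Then there are at most $2(n+12mq)=40mq$ evaluations.

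A sweep multiplies $\sum_i\omega_i$ by at most $1+\mu_t/v_0$, so the final sum is at most $me^{32}\le2^k$. Since $1+x\ge2^x$ on $[0,1]$,
$$\sum_{\rm sweeps}\min\{1,v_i^+/v_0\}\le k\qquad(1\le i\le m).$$
Thus $V_i\le kv_0$, and problem $i$ has score greater than $v_0$ in at most $k$ sweeps.

Next we count the calm sweeps. Number the sweeps consecutively. A sweep after the $k$-th which is not calm is at distance more than $\delta$ from one of its $k$ predecessors. For sweeps whose numbers are congruent modulo $k$, the corresponding time intervals are disjoint. Lemma 2.5(i) and $\|W\|^2\le4hR^2$ show that at most
$$k+\frac{2kh\|W\|^2}{\delta^2}\le k+q\le2q$$
sweeps are not calm. So the number $q'$ of calm sweeps is at least $2q$.

Fix $i$ and list its recorded tests. For each calm sweep in which its test was not recorded, add a test of problem $i$ with score at most $v_0$ from one of the preceding $k$ sweeps. Such a test exists by the bound above. The list has $q'$ entries, possibly with repetitions, and at most $k$ of them were added. The mean of its centres is within $k\delta/q'$ of $\hat x$.

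By Lemma 2.5(ii), an added test satisfies
$$\tfrac12r^2\le v_0+4r\|s\|\le v_0+r\sqrt{kv_0}.$$
Hence $r^2\le8kv_0$, and Lemma 2.5(i) gives $\langle a,z_t-\hat x\rangle\le C\sqrt{kv_0}\sqrt h\,\|W\|$ for this test. Apply Lemma 2.3 to the list with equal weights, and use Lemma 2.5(ii) for the recorded tests. We obtain
$$r_i(\hat x)^2\le C\Big(\frac{(h+k\sqrt h)\sqrt{kv_0}\,\|W\|}q+\frac{k^2v_0}q+kv_0+\frac{k^2\delta^2}{q^2}\Big).$$
Since $q\ge k$ and $\|W\|\le2\sqrt h\,R$, this gives (3.1). □

**Theorem 3.3.** *Let $f_1,\dots,f_m$, $m\ge2$, satisfy $B_1$–$B_3$ and (1.3) in a Hilbert space, and let $\rho\ge1$. A common $\varepsilon$-solution can be found with probability at least $3/4$ using at most $C\log^{5/2}(2m)(m\rho^{2/3}+\sqrt m\,\rho^2)$ evaluations.*

*Proof.* If $m<2C_1k\rho^2$, then $m\rho\le C\sqrt k\sqrt m\,\rho^2$, and Theorem 2.7 gives the result.

Otherwise $\rho^2\le m$, and the middle term of (3.1) contributes at most $\varepsilon^2/2$. Use Algorithm 3.1 with
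$$q=\big\lceil Mk^{5/2}(\rho^2/\sqrt m+\rho^{2/3})\big\rceil,\qquad M\ge2,$$
and interrupt it if it needs more than $40mq$ evaluations. We have $q\le3Mk^{5/2}\sqrt m$, so $L\le Ck\log M$. The other two terms of (3.1) then contribute at most
$$C\varepsilon^2\Big(\frac{\log^{5/2}M}M+\frac{\log^5M}{M^3}\Big).$$
This is at most $\varepsilon^2/2$ when $M$ is a sufficiently large absolute constant. □

## 4. Lower bounds

In this section $E$ is infinite-dimensional, $K=E$, $u=0$, and the bifunctions have the form (1.2). An evaluation is then equivalent to a query for one value $T_ix$.

We begin with the term $m\rho$. The adversary follows an idea of Woodworth and Srebro [14].

**Theorem 4.1.** *For $m\ge2$ nonexpansive mappings on an infinite-dimensional Hilbert space and all sufficiently large $\rho$, every deterministic method needs at least $cm\rho$ evaluations in the worst case.*

*Proof.* Suppose that a method always succeeds within $q\lfloor m/2\rfloor$ queries. Divide its queries into $q$ consecutive groups of size $\lfloor m/2\rfloor$, adding dummy queries if necessary. Let $J_i$ be the set of those $j\in\{1,\dots,q\}$ for which $T_i$ is not queried in group $j$.

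Choose a unit vector $u_0$. After group $j$, choose a unit vector $u_j$ orthogonal to $u_0,\dots,u_{j-1}$ and to all query points so far. Take $u_q$ orthogonal to the output as well. Put $\alpha=R/\sqrt{q+1}$ and $T_i=P_{Z_i}$, where
$$Z_i=\{x:\langle x,u_0\rangle=\alpha,\ \ \langle x,u_j-u_{j-1}\rangle=0\text{ for }j\in J_i\}.$$
These mappings have the common fixed point $\alpha\sum_ju_j$, of norm $R$.

If $T_i$ is queried in group $j$, then $j\notin J_i$. The equations of $Z_i$ split into equations in the coordinates $0,\dots,j-1$ and homogeneous equations in the coordinates $j,\dots,q$. The query point satisfies the latter. So the answer depends only on choices already made, and the construction is consistent.

Let $x$ be the output and $\zeta_j=\langle x,u_j\rangle$. Since $\operatorname{dist}(x,Z_i)\le4\varepsilon$, we have
$$|\zeta_0-\alpha|\le4\varepsilon,\qquad\sum_{j\in J_i}(\zeta_j-\zeta_{j-1})^2\le64\varepsilon^2.$$
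Each $j$ lies in at least half of the sets $J_i$, so $\sum_j(\zeta_j-\zeta_{j-1})^2\le128\varepsilon^2$. As $\zeta_q=0$,
$$\alpha\le4\varepsilon+\sqrt{128q}\,\varepsilon\le12\sqrt{q+1}\,\varepsilon.$$
Thus $q+1\ge\rho/12$. □

We turn to randomized methods. As in [4], we hide the links of a chain among the $m$ mappings. Each link loses a constant amount of accuracy, so a chain of length $q$ needs coordinates of size $q$. This gives only the term $m\rho^{2/3}$. To obtain $\sqrt m\,\rho^2$ we add long links, which reduce the loss to order $\log q$. The main task is to hide a long link for a long time without violating monotonicity.

Call a mapping $F$ *admissible* if
$$\langle Fx-Fy,x-y\rangle\ge\tfrac14\|Fx-Fy\|^2$$
on its domain. Equivalently, $\mathrm{Id}-\frac12F$ is nonexpansive.

Fix an integer $\ell\ge1$ and numbers $0<\gamma\le1$ and $0<\tau\le\gamma/(3\ell+1)$. For $p\in\mathbb R$ and $b\in\mathbb R^\ell$, define the running minima
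$$\mu_0=\gamma p,\qquad\mu_j=\min\{\mu_{j-1},\,b_j+3j\tau\}\quad(1\le j\le\ell),$$
and put
$$G(p,b)=\big(\gamma(\mu_0-\mu_\ell),\ \mu_1-\mu_0,\ \dots,\ \mu_\ell-\mu_{\ell-1}\big).$$

**Lemma 4.2.** *The mapping $G$ has the following properties.*

(i) *$\langle Gx-Gy,x-y\rangle\ge\frac12\|Gx-Gy\|^2$ for all $x,y$.*

(ii) *$G(p,b)=0$ if $b_j\ge\gamma p$ for all $j$. The same holds if $|p|\le\tau$ and all $|b_j|\le\tau$.*

(iii) *On the set where $|b_j|\le\tau$ for all $j\ge j_0$, the value $G(p,b)$ depends only on $p,b_1,\dots,b_{j_0}$ and is supported on these coordinates.*

*Proof.* Let $w=(w_0,\dots,w_\ell)=(\gamma p,b_1+3\tau,\dots,b_\ell+3\ell\tau)$. For $j=1,\dots,\ell$ in turn, replace the entries in positions $0$ and $j$ by their minimum and their maximum, respectively. Each of these operations is nonexpansive, and hence so is their composition $U$. Moreover,
$$w-Uw=(\mu_0-\mu_\ell,\ \mu_1-\mu_0,\ \dots,\ \mu_\ell-\mu_{\ell-1}).$$
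The mapping $\mathrm{Id}-U$ satisfies the inequality in (i). With $D=\operatorname{diag}(\gamma,1,\dots,1)$ and a constant vector $w^0$, we have $Gx=D(\mathrm{Id}-U)(Dx+w^0)$. Since $\|D\|\le1$, (i) follows.

In both cases of (ii), every $\mu_j$ equals $\mu_0$. In (iii), $\mu_{j_0}\le(3j_0+1)\tau\le b_j+3j\tau$ for $j>j_0$, so $\mu_j=\mu_{j_0}$ for these $j$. □

We now add a coordinate $p'$ and regard $G$ as a mapping of $(p,p',b)$ with zero $p'$-component. Put
$$\beta(p,p')=\min\{1,(p-p'-2)^+\}.$$
The mapping $(p,p')\mapsto\beta(p,p')(1,-1)$ is admissible, because $\beta$ is a nondecreasing $1$-Lipschitz function of $p-p'$. We call it the *link*.

**Lemma 4.3.** *There is an admissible mapping $\widetilde G$ on $\mathbb R^{\ell+2}$ such that*

(i) *$\widetilde G=G$ on $\Omega_1=\{|p'|\le1,\ |b_\ell|\le\tau\}$;*

(ii) *$\widetilde G=\beta(p,p')(1,-1,0)$ on $\Omega_2=\{b_j\ge\gamma p+1/\gamma\text{ for all }j\}$.*

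*Proof.* Each formula is admissible on its own set. Let $x=(p,p',b)\in\Omega_1$ and $y=(\bar p,\bar p',\bar b)\in\Omega_2$, and write $\bar\beta=\beta(\bar p,\bar p')$ and $g=\bar\beta(1,-1,0)$.

By Lemma 4.2(ii), subtracting $1/\gamma$ from each $\bar b_j$ turns $y$ into a zero of $G$. The $b$-components of $Gx$ have sum $\mu_\ell-\mu_0$, where the minima are computed at $x$. So Lemma 4.2(i) gives
$$\langle Gx,x-y\rangle\ge\tfrac12\|Gx\|^2+(\mu_0-\mu_\ell)/\gamma.$$
Since $\mu_\ell\le(3\ell+1)\tau\le\gamma$, the last term is at least $(p-1)^+$, and hence at least $\bar\beta(p-1)$. Also,
$$\langle g,y-x\rangle=\bar\beta(\bar p-\bar p'-p+p')\ge\bar\beta(\bar\beta+1-p).$$
Adding these inequalities, we obtain
$$\langle Gx-g,x-y\rangle\ge\tfrac12\|Gx\|^2+\tfrac12\|g\|^2\ge\tfrac14\|Gx-g\|^2.$$
In particular the formulas agree on $\Omega_1\cap\Omega_2$, and they define an admissible mapping on $\Omega_1\cup\Omega_2$. Apply Proposition 1.1 to $\mathrm{Id}-\frac12\widetilde G$. □

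**The hard family.** Let $H\ge1$ be an integer and put
$$q=2^H,\qquad M=28H,\qquad\gamma=(M\sqrt m)^{-1/2},\qquad\tau=\frac{\gamma}{3q+1},\qquad\Lambda=\frac{20}{\gamma M}.$$
Take vertices $0,\dots,q$. Each vertex $k\ge1$ is the head of two directed edges. The *short* edge has tail $k-1$. The *long* edge has tail $k-\ell$, where $\ell$ is the largest power of two dividing $k$. Let $\ell_e$ be the difference between the head and the tail of an edge $e$. Each edge has an *owner* $o(e)\in\{1,\dots,m-1\}$.

Every edge $e$ has two coordinates $p_e$ and $p'_e$, which we call a *port* of its tail and a port of its head, respectively. A long edge also has *chains* $b_{e,i}\in\mathbb R^{\ell_e}$ for $1\le i<m$. Let $\mathcal C$ be the set of all these scalar coordinates.

For $i<m$ define $F_i$ on $\mathbb R^{\mathcal C}$ by blocks:

- on $(p_e,p'_e)$, for a short edge $e$, it is the link if $o(e)=i$, and zero otherwise;
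- on $(p_e,p'_e,b_{e,i})$, for a long edge $e$, it is $\widetilde G$ if $o(e)=i$, and $G$ otherwise;
- its remaining components are zero.

One extension $\widetilde G$ is fixed in advance for each length. The blocks are disjoint, so $F_i$ is admissible.

The last mapping is $F_m=\mathrm{Id}-P_Z$, which is also admissible. The polyhedron $Z$ is defined by the following conditions:

- all ports are at most $M$, and the ports of vertex $0$ equal $M$;
- two ports of the same vertex differ by at most $1$;
- all chain coordinates are at least $-1$;
- for each long edge $e$, all coordinates of $b_{e,o(e)}$ are at least $\Lambda(p'_e-1)-1$.

We also use a *reduced family*. It has no long edges, $q$ is any positive integer, and $M=28q$.

**Lemma 4.4.** *For every choice of owners, the mappings $F_i$ have a common zero $x^*$ with $\|x^*\|^2\le C\sqrt m\,qH^2$. For the reduced family the bound is $Cq^3$. In either family, if $\|F_ix\|<1$ for all $i$, then all ports of vertex $q$ are at least $M/2$ at $x$.*

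*Proof.* Set all ports equal to $M$. Set the coordinates of each owner's chain equal to $20/\gamma$, and all other chain coordinates equal to $\gamma M$. This point lies in $Z$. Since $\gamma M\le1/\gamma$, Lemmas 4.2(ii) and 4.3(ii) show that it is a common zero. There are at most $4q$ ports, and the long edges have total length $q(H/2+1)\le2qH$. Hence
$$\|x^*\|^2\le4qM^2+2qH\big(m\gamma^2M^2+400/\gamma^2\big)\le C\sqrt m\,qH^2.$$
In the reduced family only the ports contribute, which gives $Cq^3$.

Now suppose that all $\|F_ix\|<1$. Let $L_k$ be the smallest port of vertex $k$. Since $\operatorname{dist}(x,Z)<1$, we have $L_0\ge M-1$, all ports are at most $M+1$, and ports of the same vertex differ by at most $3$. A link of norm less than $1$ has $p'\ge p-3$. The short edges therefore give
$$L_k\ge L_{k-1}-6.\tag{4.1}$$
This proves the assertion for the reduced family.

For the full family, let $\nu(k)\le H$ be the number of ones in the binary expansion of $k$. We prove by induction that
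$$L_k\ge M-1-6\nu(k).\tag{4.2}$$
This holds for $k=0$. If it holds below $k$, then (4.1) gives $L_k\ge M-7-6H\ge M/2$. Let $e$ be the long edge with head $k$. Every coordinate of $b_{e,o(e)}$ is at least
$$\Lambda(p'_e-2)-2\ge\frac{\Lambda M}4-2\ge\frac3\gamma\ge\gamma(M+1)+\frac1\gamma\ge\gamma p_e+\frac1\gamma.$$
Thus the owner's block lies in $\Omega_2$, where it acts as a link. It follows that $L_k\ge L_{k-\ell_e}-6$. Since $\nu(k-\ell_e)=\nu(k)-1$, this proves (4.2), and hence the lemma. □

Choose the owners independently and uniformly. Independently of them, choose a uniformly random injection of $\mathcal C$ into a fixed orthonormal set of $d$ vectors in $E$. It defines a linear isometry $J:\mathbb R^{\mathcal C}\to E$. From now on $F_i$ denotes the admissible mapping $JF_iJ^*$ on $E$.

**Lemma 4.5.** *Let $\kappa=H+2$ for the full family and $\kappa=1$ for the reduced family. Fix $R>0$ and $N\le(m-1)q/(20\kappa)$. If $d$ is large enough, the following holds for every deterministic method which makes at most $N$ queries to the $F_i$, with all queries and the output $x$ of norm at most $2R$:*
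$$\mathbb P\big(\|F_ix\|<1\text{ for all }i\big)\le\tfrac14.$$

*Proof.* We describe a process which reveals the instance gradually. It has a *frontier* $\varphi$, initially $0$. An edge is *finished* if its head is at most $\varphi$. It is *active* if its tail is at most $\varphi$ and its head is greater than $\varphi$. At most one long edge of each length is active at a time, so at most $\kappa$ edges are active.

For an active edge $e$ and $i<m$, let $n_{e,i}$ count the queries to $F_i$ made since $e$ became active. A query to $F_i$ increases these counters. When $n_{e,i}$ reaches $\ell_e$, we say that $i$ has been *tried* for $e$. If $i=o(e)$, the edge is then *broken*. The frontier moves to the largest head of an edge broken by the query, if there is one.

At each stage we reveal the positions of the ports of all vertices up to $\varphi$, and the owners and chain positions of all finished edges. For each active long edge we also reveal the positions of the first $\min\{n_{e,i},\ell_e\}$ coordinates of $b_{e,i}$.

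Call a query *good* if all coordinates in $\mathcal C$ that were unrevealed before it have absolute value at most $\tau$ at the query point. We claim that the answer to a good query is determined by the query and the history of revealed data, including the data revealed by this query.

Consider first $F_i$ with $i<m$. The blocks of edges which are finished after the query are completely known. Among the other edges there are three cases.

- If the tail was beyond the old frontier, the block is zero, by the definition of the link and Lemmas 4.2(ii) and 4.3(i).
- If the edge was active and is short, then $i$ is not its owner, and the block is zero.
- If the edge was active and is long, the block equals $G$ whether or not $i$ is its owner. Indeed, for the owner, $p'_e$ and the last chain coordinate were unrevealed, so Lemma 4.3(i) applies. By Lemma 4.2(iii), the value of $G$ involves only coordinates that are now revealed.

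Consider next $F_m$. The set $Z$ is a product. It has one factor for each vertex, consisting of its ports and the owner's chain of its incoming long edge, if any. It also has a factor $[-1,\infty)$ for every other chain coordinate. The factors of vertices up to $\varphi$ are known. For a vertex beyond $\varphi$, leave the ports unchanged and replace each chain coordinate $b$ by $\max\{b,-1\}$. This is the projection onto a set containing the factor. The result lies in the factor, because the ports have absolute value at most $\tau$. It is therefore the projection onto the factor. The same rule applies to the chains of non-owners, so it does not depend on the unrevealed owners, and it does not change any unrevealed coordinate. This proves the claim.

Now use an ideal oracle which answers every query by these rules, treating coordinates that remain unrevealed as zero. It agrees with the true oracle until the first query which is not good. In the ideal process, given the owners and the history, each unrevealed coordinate has a uniformly distributed unused position. A point of norm at most $2R$ has at most $4R^2/\tau^2$ coordinates of absolute value greater than $\tau$. Hence the probability that some query or the output is not good is at most
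$$\frac{4(N+1)|\mathcal C|R^2}{\tau^2(d-|\mathcal C|)}.$$
This is at most $1/20$ for large $d$.

It remains to bound the frontier in the ideal process. Let $N_e$ be the number of queries made while $e$ is active, and let $U_e\le N_e/\ell_e$ be the number of indices tried for $e$. As long as $e$ is active, the history is the same for all untried values of $o(e)$. So the owner is conditionally uniform among these values. A trial whose ordinal number is at most $(m-1)/2$ therefore succeeds with conditional probability at most $2/(m-1)$. Together with Markov's inequality this gives
$$\mathbb P(e\text{ is broken})\le\frac{2\,\mathbb EU_e}{m-1}+\mathbb P\Big(U_e>\frac{m-1}2\Big)\le\frac{4\,\mathbb EN_e}{(m-1)\ell_e}.$$
Breaking $e$ advances the frontier by at most $\ell_e$, and $\sum_eN_e\le\kappa N$. The final frontier thus satisfies
$$\mathbb E\varphi\le\frac{4\kappa N}{m-1}\le\frac q5.$$

With probability at least $3/4$, then, all queries and the output are good and $\varphi<q$. In that case the two processes agree, and the ports of vertex $q$ are at most $\tau$ at the output. By Lemma 4.4, $\|F_ix\|\ge1$ for some $i$. □

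**Theorem 4.6.** *For $m\ge2$ nonexpansive mappings on an infinite-dimensional Hilbert space and all sufficiently large $\rho$, every randomized method with success probability at least $2/3$ needs at least*
$$c\Big(m\rho^{2/3}+\frac{\sqrt m\,\rho^2}{\log^3\rho}\Big)$$
*evaluations in the worst case.*

*Proof.* By scaling, take $\varepsilon=1/40$ and $R=\rho/40$. Suppose that the parameters of the hard family give $\|x^*\|\le R$. Let $B$ be the closed ball of radius $2R$ about $0$, and put
$$T_i=(\mathrm{Id}-\tfrac12F_i)\circ P_B.$$
These mappings are nonexpansive and fix $x^*$. A query to $T_i$ can be answered by one query to $F_i$ in $B$.

Let $x'=P_Bx$. If $x\notin B$, then $\langle x-x',x'-x^*\rangle\ge R\|x-x'\|$ and $\|x'-x^*\|\le3R$. Thus, for every $x$,
$$\|x'-x^*\|+\tfrac13\|x-x'\|\le\|x-x^*\|\le\|x-T_ix\|+\|x'-x^*\|.$$
Consequently,
$$\|F_ix'\|=2\|x'-T_ix\|\le8\|x-T_ix\|=32\,r_i(x).$$
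A common $\varepsilon$-solution therefore gives $x'\in B$ with all $\|F_ix'\|<1$. Apply Lemma 4.5 for each value of the random seed and average. It follows that a successful method needs more than $(m-1)q/(20\kappa)$ evaluations.

For the reduced family, Lemma 4.4 allows $q\ge c\rho^{2/3}$ when $\rho$ exceeds an absolute constant. This gives the bound $cm\rho^{2/3}$.

For the full family, Lemma 4.4 provides an absolute constant $C_2\ge1$ such that $C_2\sqrt m\,2^HH^2\le\rho^2$ implies $\|x^*\|\le R$. If no $H\ge1$ satisfies this inequality, then $\sqrt m\,\rho^2\le2C_2m$, and the first bound suffices. Otherwise take the largest such $H$. Then $H\le2\log_2\rho$ and $q=2^H\ge c\rho^2/(\sqrt m\,H^2)$. Hence
$$\frac{(m-1)q}{20(H+2)}\ge\frac{c\sqrt m\,\rho^2}{\log^3\rho}.$$
The larger of the two bounds is at least half their sum. □

Theorems 2.7, 3.3, 4.1 and 4.6 together prove Theorem 1.2.

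## 5. Strong convergence for an infinite family

We first record the dual description of the solution set.

**Lemma 5.1.** *If $f$ satisfies $B_1$–$B_3$, then*
$$S(f;K)=\{p\in K:f(w,p)\le0\text{ for all }w\in K\}.$$
*In particular, $S(f;K)$ is closed and convex. If $x^n$ converges weakly to $p$ and $r(x^n)\to0$, then $p\in S(f;K)$.*

*Proof.* One inclusion follows from $B_1$. For the other, let $p$ belong to the set on the right. Let $w\in K$ and $w_t=p+t(w-p)$ with $0<t\le1$. By $B_2$ and $B_3$,
$$0=f(w_t,w_t)\le f(w_t,p)+f(p,w_t)+\tfrac12t^2\|w-p\|^2\le tf(p,w)+\tfrac12t^2\|w-p\|^2.$$
Dividing by $t$ and letting $t\to0$ gives $f(p,w)\ge0$.

For the last assertion, the points $y^n\in K$ given by (1.1) also converge weakly to $p$, so $p\in K$. By $B_1$, (2.3) and (2.4),
$$f(w,y^n)\le-f(y^n,w)\le2r(x^n)\|w-x^n\|\to0.$$
Weak lower semicontinuity gives $f(w,p)\le0$. □

**Theorem 5.2.** *Let $f_1,f_2,\dots$ satisfy $B_1$–$B_3$ in a Hilbert space. Suppose that $S=\bigcap_iS(f_i;K)$ is nonempty and that a number $R\ge\operatorname{dist}(u,S)$ is known. Let $2\le m_n\to\infty$ be integers, let $0<\varepsilon_n\le R$ with $\varepsilon_n\to0$, and put $\rho_n=R/\varepsilon_n$. A deterministic method produces points $x^n$ such that:*

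(i) *$r_i(x^n)\le\varepsilon_n$ for $1\le i\le m_n$;*

(ii) *$x^n$ is computed with at most $C\log^{3/2}(2m_n)\log(2\rho_n)\,(m_n\rho_n+\sqrt{m_n}\,\rho_n^2)$ evaluations;*

(iii) *$x^n$ converges strongly to $P_Su$.*

*If the space is infinite-dimensional and $\rho_n\ge\rho_0$, the bound in (ii) is optimal up to logarithmic factors among deterministic methods which guarantee (i).*

*Proof.* Fix $n$. For $0\le\alpha\le R$ let $K_\alpha=\{x\in K:\|x-u\|\le\alpha\}$. If this set is empty, call $\alpha$ unsuccessful. Otherwise add to $f_1,\dots,f_{m_n}$ the bifunction
$$f_0(x,y)=\tfrac14\langle x-P_{K_\alpha}x,y-x\rangle,$$
which satisfies $B_1$–$B_3$. Run Algorithm 2.1 with accuracy $\varepsilon_n$, allowing the number of evaluations stated in Theorem 2.7. Call $\alpha$ successful if the algorithm stops within this number, and unsuccessful otherwise. Every $\alpha\ge\operatorname{dist}(u,S)$ is successful.

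Bisect $[0,R]$, keeping a successful right endpoint and a left endpoint which is zero or unsuccessful. After at most $1+\lceil\log_2\rho_n\rceil$ applications of the algorithm, we have a successful $\alpha\le\operatorname{dist}(u,S)+\varepsilon_n$. Let $x^n$ be the corresponding output. The check in Step 5 gives (i), and Theorem 2.7 gives (ii).

Put $p=P_{K_\alpha}x^n$. For $f_0$, the first point in (1.1) is $y=P_K(\frac34x^n+\frac14p)$, so $\|y-p\|\le\frac34\|x^n-p\|$. Hence $\|x^n-p\|\le4r_0(x^n)\le4\varepsilon_n$, and
$$\|x^n-u\|\le\operatorname{dist}(u,S)+5\varepsilon_n.\tag{5.1}$$
The sequence is therefore bounded. By (i) and Lemma 5.1, all its weak cluster points lie in $S$. By (5.1) they all equal $P_Su$, and $\|x^n-u\|\to\|P_Su-u\|$. This proves (iii).

The last assertion follows from Theorem 1.2, since a finite family can be extended by zero bifunctions. □
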